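# Which Composite Robust MDPs Have No Bad Local Minima? A Cross-Ratio Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Composite Robust Markov Decision Process (CompRMDP) minimizes a penalized worst case over MDPs that may differ in discount factor, initial distribution, transition kernel, and cost. Its objective was claimed to be always subgradient dominant, but counterexamples have since appeared, along with some sufficient conditions. We determine exactly which families of dynamics make the claim true for all costs and penalties. Call a state *contested* if two models can assign it different advantages. The claim holds if and only if the occupancy cross-ratios between contested states do not depend on the policy. Otherwise, two models suffice to create a sharp suboptimal local minimum that traps subgradient descent. For finite families, the condition can be tested in polynomial time, and when it holds, $\mathcal O(\log\varepsilon^{-1})$ linear programs find an $\varepsilon$-optimal policy. As an application, every kernel in which some action affects the next state admits a trap, for any two distinct discount factors and almost every initial distribution.

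## 1 Introduction

A Markov Decision Process (MDP; Puterman, 1994) $M$ asks for a policy $\pi$ minimizing the expected discounted cost $J_M(\pi)$. This function is non-convex, but it is *gradient dominant* when the initial distribution has full support, so its stationary points are optimal (Agarwal et al., 2021). Kitamura et al. (2025) expressed robust MDPs, convex MDPs, and multi-discount constrained MDPs (MD-CMDPs; Feinberg, 2000) through one problem:

$$\text{(CompRMDP)}\qquad F^\star:=\min_{\pi}F(\pi),\qquad F(\pi):=\max_{M\in\mathcal M}\ J_M(\pi)-\psi(M).\tag{1}$$

They stated that $F$ inherits dominance from the functions $J_M$. Kitamura et al. (2026) refuted this with two transition kernels. It also fails with a single kernel, even after their remedy of mixing the initial distribution with the uniform one.

**Example 1** (A two-discount trap)**.** Take states $s,t,o$ and actions $0,1$. Action $1$ at $s$ leads to $t$, and all other moves lead to $o$. Action $0$ is free. Action $1$ costs $(-1,4,1)$ at $(s,t,o)$ in model 1, and $(1,-2,1)$ in model 2. Let $\gamma_1=0.1$, $\gamma_2=0.9$, $\psi=0$, and $\mu=(1-\epsilon)\delta_s+\epsilon\mathbf 1/3$. Write $x=\mu(s)\pi(1|s)$ and $y=\pi(1|t)$. When $\pi(1|o)=0$,

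$$J_1=-x+4(\epsilon/3+0.1x)y,\qquad J_2=x-2(\epsilon/3+0.9x)y.$$

For $\epsilon=0$, minimizing $F$ is a linear program in $(x,xy)$. For every $\epsilon\in(0,0.1]$, always playing $0$ is a strict local minimum with $F=0$, because $0.4J_1+0.6J_2$ has a positive derivative in every feasible direction. Yet playing $1$ at $s$ and $t$ gives $F<-0.4$.

A counterexample does not tell us which environments are at risk. The dynamics are usually fixed first, while costs, thresholds, and penalties are tuned afterwards. This leads to our question: *For which families of dynamics is CompRMDP free of bad local minima, whatever the costs and the penalty?*

Earlier work gives sufficient conditions. Dominance holds when only the cost varies, by convexity in the occupancy measure (Zhang et al., 2020; Kitamura et al., 2026). For a fixed discount factor and initial distribution, Kitamura et al. (2026) prove it when each policy has a unique worst-case kernel, or when each has a robust action-value function. For a *sum* of MDP objectives, Zeng et al. (2021) assume that all models have equal distribution mismatch ratios. Exact characterizations over all rewards are known for other properties of robust MDPs, namely compatibility with dynamic programming (Grand-Clément et al., 2024) and existence of uniformly optimal policies (arXiv:2612.31397). We know of none for dominance.

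### 1.1 Contributions

**A necessary and sufficient condition (Section 3).** We introduce *alignment*, a condition on occupancy cross-ratios, and prove a dichotomy (Theorem 1). Either every instance is dominant with an explicit constant, or some two-model instance has a sharp suboptimal local minimum. The proof of sufficiency combines and extends the reweighting arguments of Zeng et al. (2021) and Kitamura et al. (2026). The main work is the converse, which shows that **no other family of dynamics guarantees dominance**. For finite families, alignment is decidable in polynomial time and reduces (1) to linear programming (Theorem 2).

**Classification of existing problems (Section 4).** We apply the condition to MD-CMDPs, uncertain discount factors, and robust constraints with rectangular uncertainty. Table 1 summarizes the main cases.

Table 1: When CompRMDP is dominant for all costs and penalties. A state is *controlled* if its next-state distribution depends on the action, and $n\ge2$ is the number of states.

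| What varies | Contested states | Exact condition |
|---|---|---|
| Cost only | All | Always holds |
| Initial distribution only | None | Always holds |
| Discount only (at least $n$ values) | Controlled states | Their relative occupancies are policy-independent |
| Discount (at least $n$ values) and cost | All | No state is controlled |
| Anything | Definition 3 | Alignment (Definition 4) |

## 2 Preliminaries

**Mathematical notations.** The state and action spaces $\mathcal S,\mathcal A$ are finite, with $n=|\mathcal S|\ge2$ and $|\mathcal A|\ge2$. For $f\in\mathbb R^{\mathcal S\times\mathcal A}$, put $f(s):=\sum_af(s,a)$. We say that $f$ *vanishes on* a set of states if $f(s,a)=0$ for all $s$ in the set and all $a$. The set of stationary randomized policies is $\Pi\subset\mathbb R^{\mathcal S\times\mathcal A}$. We write $\pi_s$ for $\pi$ with all entries outside state $s$ set to zero.

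**Markov Decision Process.** An MDP $M=(\theta,c)$ consists of *dynamics* $\theta=(\gamma,\mu,P)$ and a cost $c\in\mathbb R^{\mathcal S\times\mathcal A}$. Throughout, $\gamma\in[0,1)$ and $\mu$ has full support. The unnormalized occupancy measure is

$$\rho_\theta^\pi(s,a):=\sum_{k\ge0}\gamma^k\Pr(s_k=s,\ a_k=a).$$

Thus $J_M(\pi)=\langle c,\rho^\pi_\theta\rangle$ and $\mu(s)\le\rho_\theta^\pi(s)\le(1-\gamma)^{-1}$. The state transition matrix of $\pi$ is $P_\pi$, and the advantage function is $A_M^\pi(s,a):=Q_M^\pi(s,a)-V_M^\pi(s)$.

**Composite Robust Markov Decision Process.** Let $\Theta$ be any nonempty set of dynamics, and let $\mathcal U\subseteq\mathcal S$ be the states where costs may depend on the model. An *instance over* $(\Theta,\mathcal U)$ is a problem (1) in which:

- $\mathcal M$ is a nonempty compact set of MDPs with dynamics in $\Theta$;
- all costs in $\mathcal M$ agree outside $\mathcal U\times\mathcal A$;
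- $\psi$ is continuous.

So $\mathcal U=\emptyset$ means one common cost, and $\mathcal U=\mathcal S$ allows unrelated costs. Let $\partial F(\pi)$ be the convex hull of the gradients $\nabla J_M(\pi)$ over the maximizers $M$ in (1).

**Definition 1** (Subgradient dominance)**.** $F$ is *dominant with constant* $D$ if

$$F(\pi)-F^\star\le D\max_{\pi'\in\Pi}\langle g,\pi-\pi'\rangle\qquad\forall\pi\in\Pi,\ g\in\partial F(\pi).$$

**Definition 2** (Trap)**.** A policy $\bar\pi$ is a *trap* if $F(\bar\pi)>F^\star$ and, for some $\sigma>0$, every $\pi\in\Pi$ near $\bar\pi$ satisfies $F(\pi)\ge F(\bar\pi)+\sigma\|\pi-\bar\pi\|_2$.

## 3 Exact Condition: Alignment on Contested States

Models can be compatible at a state in two ways. They can agree on how good each action is, or on how policy changes affect the weight of the state. Alignment requires the second kind of agreement wherever the first can fail.

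**Definition 3** (Contested state)**.** A state $s$ is *contested* for $(\Theta,\mathcal U)$ if $A_M^\pi(s,\cdot)\ne A_{M'}^\pi(s,\cdot)$ for some policy $\pi$ and some $M,M'$ with dynamics in $\Theta$ and costs that agree outside $\mathcal U\times\mathcal A$. We write $\mathcal S_{\rm c}$ for the contested states and $\mathcal S_{\rm n}$ for the rest.

Every state of $\mathcal U$ is contested.

**Definition 4** (Alignment)**.** $(\Theta,\mathcal U)$ is *aligned* if, for all $\theta,\theta'\in\Theta$ and $s,t\in\mathcal S_{\rm c}$, the cross-ratio

$$\frac{\rho^\pi_\theta(s)\,\rho^\pi_{\theta'}(t)}{\rho^\pi_\theta(t)\,\rho^\pi_{\theta'}(s)}$$

does not depend on $\pi$.

**Theorem 1** (Dichotomy)**.** *The following are equivalent.*

*(a) $(\Theta,\mathcal U)$ is aligned.*

*(b) Every instance over $(\Theta,\mathcal U)$ is dominant with constant $D=((1-\gamma_{\max})\mu_{\min})^{-1}$. Here $\gamma_{\max}$ is the largest discount factor and $\mu_{\min}$ the smallest initial probability in the instance.*

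*(c) No instance over $(\Theta,\mathcal U)$ with $|\mathcal M|=2$ has a trap.*

The proof is in Appendix B. The theorem leaves no intermediate case: if every instance has some finite dominance constant, the usual single-MDP bound works for all of them. Also, a family is safe as soon as each of its pairs is.

**Example 2** (Uncertain handover)**.** Split $\mathcal S$ into a first phase $\mathcal U$ and a second phase that is never left. Let the models share $\gamma$, the transition probabilities within each phase, and $\mu$ on $\mathcal U$. They may disagree arbitrarily about first-phase costs and about where the agent enters the second phase. Then $\mathcal S_{\rm c}=\mathcal U$, and occupancies there are model-independent. The family is therefore aligned, although its models need share neither a kernel nor action values.

### 3.1 Consequences for the First-Order Algorithm

The projected subgradient method updates

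$$\pi^{(k+1)}=\operatorname{Proj}_\Pi\big(\pi^{(k)}-\eta\nabla J_{M_k}(\pi^{(k)})\big),\tag{2}$$

where $M_k$ attains the maximum in (1) at $\pi^{(k)}$. For aligned families, Theorem 1(b) supplies the inequality needed by the $\mathcal O(\varepsilon^{-4})$ analysis of (2) (Davis & Drusvyatskiy, 2019; Kitamura et al., 2026, Section 3). For every other family, (2) fails on some instance, by the following standard property of sharp minima.

**Proposition 1.** *Every trap $\bar\pi$ has a neighborhood in $\Pi$ on which $F\ge F(\bar\pi)$ and which (2) never leaves, for all sufficiently small $\eta$.*

### 3.2 Testing and Exploiting Alignment

Definitions 3 and 4 quantify over all policies. Nevertheless, linear algebra at a single policy decides both.

**Theorem 2** (Algorithms)**.** *Let $\Theta$ be finite, with rational data.*

*(i) One can compute $\mathcal S_{\rm c}$ and decide alignment in polynomial time.*

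*(ii) If $(\Theta,\mathcal U)$ is aligned, every finite rational instance can be solved to accuracy $\varepsilon$ in time polynomial in its size and $\log\varepsilon^{-1}$. The algorithm solves one MDP and then runs bisection over linear feasibility problems.*

Thus, whenever a finite family guarantees dominance, it also has a convex reformulation of the feasibility problem. Appendix C proves Proposition 1 and Theorem 2.

## 4 Application to Existing MDP Problems

The results of this section are proved in Appendix D.

### 4.1 Multi-Discount Constrained MDP

Fix $P$ and $\mu$, and let $\Theta_\Gamma:=\{(\gamma,\mu,P):\gamma\in\Gamma\}$. The feasibility subproblem of an MD-CMDP with one constraint minimizes $\max\{J_{M_1}-j,\ J_{M_2}\}$ for a threshold $j$. Every two-model instance over $(\Theta_\Gamma,\mathcal S)$ has this form after a constant is added to one cost.

If no state is controlled, state occupancies are policy-independent, so alignment holds. This is almost the only safe case.

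**Theorem 3** (Control creates traps)**.** *Suppose $P$ has a controlled state. Some two-model instance over $(\Theta_\Gamma,\mathcal S)$ has a trap in each of the following cases:*

*(i) for every $\Gamma$ with $|\Gamma|\ge n$ and every full-support $\mu$;*

*(ii) for every $\Gamma$ with $|\Gamma|=2$ and Lebesgue-almost every $\mu$.*

The exceptional set in (ii) can be nonempty.

**Example 3** (Aligned discounts)**.** Take states $u,p,q,s_1,s_2,o$ and actions $1,2$. Action $i$ at $u$ leads to $s_i$. State $p$ leads to $q$, which leads to $s_1$ or $s_2$ with equal probability. The remaining states lead to $o$. For distinct $\gamma,\gamma'>0$, choose a full-support $\mu$ with $\mu(s_i)=\gamma\gamma'\mu(p)/2$. Then

$$\frac{\rho_\gamma^\pi(s_i)}{\gamma}=\frac{(\gamma+\gamma')\mu(p)+\mu(q)}2+\mu(u)\pi(i|u)=\frac{\rho_{\gamma'}^\pi(s_i)}{\gamma'}.$$

All other state occupancies are policy-independent, so this pair is aligned.

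### 4.2 Robust MDP with an Uncertain Discount Factor

With one common cost, only the controlled states matter.

**Theorem 4.** *Let $|\Gamma|\ge n$ and $\mathcal U=\emptyset$. The contested states are exactly the controlled states. Alignment holds if and only if $\rho_\gamma^\pi(s)/\rho_\gamma^\pi(t)$ is independent of $\pi$ for all controlled $s,t$ and all $\gamma\in\Gamma$. Otherwise, there are a cost $c$ and $\gamma,\gamma'\in\Gamma$ such that the unpenalized objective $\max\{J_{\gamma,c},J_{\gamma',c}\}$ has a trap.*

### 4.3 Composition of Rectangular Uncertainty and Constraints

Fix $\gamma\in(0,1)$ and $\mu$. Let $\mathcal P=\times_{s,a}\mathcal P_{s,a}$, where each factor is a polytope of next-state distributions. Robust constrained and robust convex MDPs lead to objectives

$$F_{\mathcal C}(\pi):=\max_{c\in\mathcal C}\max_{P\in\mathcal P}J_{c,P}(\pi).$$

Here no penalty is available to single out two kernels, but alignment is still the exact condition. Call $\Phi\in\mathbb R^{\mathcal S}$ *generic* if $\langle\cdot,\Phi\rangle$ has a unique maximizer on every $\mathcal P_{s,a}$, and let $P^\Phi$ be the kernel of these maximizers. Put $\Theta_{\mathcal P}:=\{(\gamma,\mu,P^\Phi):\Phi\text{ generic}\}$.

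**Theorem 5.** *$F_{\mathcal C}$ is dominant for every nonempty compact $\mathcal C$ if and only if $(\Theta_{\mathcal P},\mathcal S)$ is aligned. Otherwise, $F_{\mathcal C}$ has a trap for some $\mathcal C$ with two elements. In particular, this happens whenever $\mathcal P$ is not a singleton and each state has an action without transition uncertainty.*

## 5 Conclusion

Alignment determines when a family of dynamics makes CompRMDP dominant for all costs and penalties. Every family that is not aligned has a two-model trap. The characterization concerns families, so an individual instance over a non-aligned family may still be dominant. An example is an $(s,a)$-rectangular set with one cost and no penalty (Kitamura et al., 2026). We also give no general lower bound on the suboptimality of the constructed traps.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift. *Journal of Machine Learning Research*, 2021.

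A. Charnes and W. W. Cooper. Programming with Linear Fractional Functionals. *Naval Research Logistics Quarterly*, 1962.

D. Davis and D. Drusvyatskiy. Stochastic Model-Based Minimization of Weakly Convex Functions. *SIAM Journal on Optimization*, 2019.

E. A. Feinberg. Constrained Discounted Markov Decision Processes and Hamiltonian Cycles. *Mathematics of Operations Research*, 2000.

J. Grand-Clément, N. Si, and S. Wang. Dynamic Programming-Compatible Uncertainty Sets in Robust Markov Decision Processes. arXiv:2411.08435, 2024.

G. N. Iyengar. Robust Dynamic Programming. *Mathematics of Operations Research*, 2005.

S. Kakade and J. Langford. Approximately Optimal Approximate Reinforcement Learning. In *ICML*, 2002.

T. Kitamura, A. Ghosh, T. Kozuno, W. Kumagai, K. Hoshino, Y. Hosoe, K. Kasaura, P. Parmas, and Y. Matsuo. A Unified MDP Framework for Solving Robust, Convex, Multi-Discount Constraints, and Beyond. 2025.

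T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting Subgradient Dominance in Robust MDPs: Counterexamples, Hardness, and Sufficient Conditions. arXiv:2604.21177, 2026.

A. Y. Ng, D. Harada, and S. Russell. Policy Invariance under Reward Transformations: Theory and Application to Reward Shaping. In *ICML*, 1999.

*On the Existence of Uniformly Optimal Policies for MDPs under Epistemic Uncertainty.* arXiv:2612.31397, 2026.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

S. Zeng, M. A. Anwar, T. T. Doan, A. Raychowdhury, and J. Romberg. A Decentralized Policy Gradient Approach to Multi-Task Reinforcement Learning. In *UAI*, 2021.

J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang. Variational Policy Gradient Method for Reinforcement Learning with General Utilities. In *NeurIPS*, 2020.

# Supplementary Materials

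## A Useful Facts and Lemmas

Let $H_s$ be the vectors supported on state $s$ whose entries sum to zero, and let $H:=\bigoplus_sH_s$. Define

$$(B_\theta f)(s'):=f(s')-\gamma\sum_{s,a}P(s'|s,a)f(s,a),\qquad(\Lambda_\pi f)(s,a):=f(s,a)-\pi(a|s)f(s).$$

Since $I-\gamma P_\pi$ is invertible, the map $(B_\theta,\Lambda_\pi):\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R^{\mathcal S}\times H$ is injective. By dimension, it is bijective. The preimage of $(\mu,0)$ is $\rho_\theta^\pi$. Let $G_\theta^\pi h$ be the preimage of $(0,h)$. It is linear in $h$, and rational and continuous in $\pi$.

**Fact 1** (Performance difference; Kakade & Langford, 2002)**.** *For $\pi,\pi'\in\Pi$,*

$$\rho_\theta^{\pi'}-\rho_\theta^\pi=\sum_s\rho_\theta^{\pi'}(s)\,G_\theta^\pi(\pi'_s-\pi_s).\tag{3}$$

*For $h\in H_s$, we have $\langle c,G_\theta^\pi h\rangle=\langle A_M^\pi,h\rangle$ and $\langle\nabla J_M(\pi),h\rangle=\rho_\theta^\pi(s)\langle A_M^\pi,h\rangle$.*

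Indeed, both sides of (3) have the same image under $(B_\theta,\Lambda_\pi)$. The remaining identities follow by differentiating (3) and using the policy gradient theorem.

**Fact 2** (Danskin's theorem and the minimax theorem)**.** *Writing $F'$ for the directional derivative,*

$$\min_{g\in\partial F(\pi)}\max_{\pi'\in\Pi}\langle g,\pi-\pi'\rangle=\max_{\pi'\in\Pi}\big(-F'(\pi;\pi'-\pi)\big).$$

Hence dominance depends only on the values of $F$ on $\Pi$, and every local minimum of a dominant $F$ is global.

**Fact 3** (Cramer's rule)**.** *The number $\tau_\theta^\pi(s):=\det(I-\gamma P_\pi)\,\rho_\theta^\pi(s)$ is the determinant of $I-\gamma P_\pi^\top$ with column $s$ replaced by $\mu$. It is positive, affine in each $\pi_u$, independent of $\pi_s$, and linear in $\mu$. As a polynomial in $\gamma$, it has degree at most $n-1$ and constant term $\mu(s)$.*

We next describe contested states through the subspace

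$$T_0:=\{f:\ B_\theta f=0\text{ for all }\theta\in\Theta,\text{ and }f\text{ vanishes on }\mathcal U\}.$$

If $G_\theta^\pi h\in T_0$, then $G_{\theta'}^\pi h=G_\theta^\pi h$ for every $\theta'\in\Theta$. Fix one $\theta\in\Theta$ and write $G^\pi=G^\pi_\theta$. At a policy $\pi$, we use three notions:

- State $s$ *conflicts* if $G^\pi H_s\not\subseteq T_0$.
- There is an *arrow* $s\to t$ if $t\ne s$ and $f(t)\ne0$ for some $f\in G^\pi H_s$.
- The *depth* of $s$ is the length of a shortest directed path from $s$ to a conflicting state, or $\infty$ if none exists.

**Lemma 1.** *(i) A state is contested if and only if it conflicts at some policy.*

*(ii) If $s\in\mathcal S_{\rm n}$, every vector in $G^\pi H_s$ vanishes on $\mathcal S_{\rm c}$, for every $\pi$.*

*(iii) At every policy, the contested states are exactly those of finite depth.*

*Proof.* (i) Advantages have $\pi$-mean zero. So $A^\pi_M(s,\cdot)=A^\pi_{M'}(s,\cdot)$ if and only if $\langle c,G_\theta^\pi h\rangle=\langle c',G_{\theta'}^\pi h\rangle$ for all $h\in H_s$. This holds for all allowed $c,c'$ exactly when the two vectors coincide and vanish on $\mathcal U$.

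(ii) Let $h\in H_s$ and $t\ne s$, and suppose $(G^\pi h)(t)\ne0$ for some $\pi$. By rationality, this holds on a dense set of policies with positive entries. Take such a $\pi$ and any $h'\in H_t$. For small $\epsilon\ne0$, the vector $f:=G^{\pi+\epsilon h'}h$ has $f(t)\ne0$. Since $\Lambda_\pi f=h+\epsilon f(t)h'$,

$$f=G^\pi h+\epsilon f(t)\,G^\pi h'.$$

Both $f$ and $G^\pi h$ lie in $T_0$, so $G^\pi h'\in T_0$. By continuity this holds at every policy, and thus $t\in\mathcal S_{\rm n}$. Consequently, for contested $t$ and any $f\in G^\pi H_s$, we have $f(t,a)=\pi(a|t)f(t)=0$.

(iii) By (i) and (ii), uncontested states have infinite depth. Conversely, let $N$ be the states of infinite depth at $\pi$, and put $H_N:=\bigoplus_{s\in N}H_s$. The space $L:=G^\pi H_N$ lies in $T_0$ and vanishes outside $N$. For any $\pi'$, the map $\Lambda_{\pi'}$ sends $L$ injectively into $H_N$, hence onto it by dimension. Thus $G^{\pi'}H_N=L\subseteq T_0$, and $N\subseteq\mathcal S_{\rm n}$. $\square$

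## B Proof of Theorem 1

Fact 2 gives (b)$\Rightarrow$(c). Section B.1 proves (a)$\Rightarrow$(b), and Sections B.2–B.4 prove (c)$\Rightarrow$(a).

### B.1 Alignment Implies Dominance

Fix $\pi$, an optimal policy $\pi^\star$, and $g=\sum_j\lambda_j\nabla J_j(\pi)$, a finite convex combination over maximizers $M_j$ in (1). Put $\delta_j(s):=\langle A_j^\pi,\pi_s-\pi_s^\star\rangle$. By Fact 1,

$$F(\pi)-F^\star\le J_j(\pi)-J_j(\pi^\star)=\sum_s\rho_j^{\pi^\star}(s)\,\delta_j(s)\qquad\forall j.\tag{4}$$

By alignment, all $2\times2$ minors of the positive matrix $\big(\rho_j^{\pi^\star}(s)/\rho_j^\pi(s)\big)_{j,\,s\in\mathcal S_{\rm c}}$ vanish. Write its entries as $\zeta_j\xi(s)$ with $\zeta_j>0$, taking $\zeta_j=1$ if $\mathcal S_{\rm c}=\emptyset$. Let $\lambda'$ be the probability vector proportional to $(\lambda_j/\zeta_j)_j$, and set

$$\omega(s):=\frac{\sum_j\lambda'_j\rho_j^{\pi^\star}(s)}{\sum_j\lambda_j\rho_j^\pi(s)}\in(0,D].$$

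For every state $s$,

$$\sum_j\lambda'_j\rho_j^{\pi^\star}(s)\delta_j(s)=\omega(s)\sum_j\lambda_j\rho_j^\pi(s)\delta_j(s)=\omega(s)\langle g,\pi_s-\pi_s^\star\rangle.$$

The first equality holds on $\mathcal S_{\rm c}$ because the two weight vectors are proportional. It holds on $\mathcal S_{\rm n}$ because $\delta_j(s)$ does not depend on $j$. Averaging (4) with weights $\lambda'$ gives

$$F(\pi)-F^\star\le\sum_s\omega(s)\max_{\pi'}\langle g,\pi_s-\pi'_s\rangle\le D\max_{\pi'}\langle g,\pi-\pi'\rangle,$$

since each statewise maximum is nonnegative. $\square$

### B.2 Properties of a Pair of Models

Until Lemma 5, let $\Theta=\{\theta_1,\theta_2\}$, and define arrows using $\theta_1$. Put

$$R_s(\pi):=\frac{\tau_1^\pi(s)}{\tau_2^\pi(s)}=\kappa(\pi)\,\frac{\rho_1^\pi(s)}{\rho_2^\pi(s)},$$

where $\kappa(\pi)$ is the ratio of the two determinants. The cross-ratio in Definition 4 is $R_s/R_t$. By Fact 3, $R_s$ does not depend on $\pi_s$.

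An *edge at $u$* is a pair of deterministic policies $\pi,\pi'$ that differ exactly at $u$; we call them *neighbors*. The edge is *shared* if $G_1^\pi(\pi'-\pi)\in T_0$. By (3), this is equivalent to $\rho_i^{\pi'}-\rho_i^\pi\in T_0$ for either $i$.

**Lemma 2.** *Along a shared edge at $u$, the following hold for every state $v$.*

*(i) If $\rho_2(v)$ is unchanged, or if $R_v=R_u$ at one end, then $R_v$ is unchanged.*

*(ii) If $R_v$ is unchanged and $\rho_2(v)$ changes, then $R_v=R_u$ at both ends.*

*Proof.* By (3), $\rho_i^{\pi'}-\rho_i^\pi=\rho_i^{\pi'}(u)f$ with the same $f$ for both models. Hence

$$\rho_1^{\pi'}-\rho_1^\pi=r\,(\rho_2^{\pi'}-\rho_2^\pi),\qquad r:=\rho_1^{\pi'}(u)/\rho_2^{\pi'}(u).$$

Reading this at the action that $\pi$ takes at $u$ gives $r=\rho_1^\pi(u)/\rho_2^\pi(u)$. Since $R_u$ is unchanged, so is $\kappa$. Therefore

$$(R_v-R_u)\,\rho_2(v)=\kappa\,\big(\rho_1(v)-r\rho_2(v)\big)$$

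has the same value at both ends. Both claims follow. $\square$

### B.3 Constructing a Trap

The idea is to choose two level curves that cross at a boundary policy, where they leave no common descent direction, and then cross again.

**Lemma 3.** *Suppose $s$ conflicts at a deterministic policy $\pi^0$, and $R_s(\pi^1)\ne R_s(\pi^0)$ for some neighbor $\pi^1$. Then a two-model instance has a trap.*

*Proof.* Write $\pi^1=\pi^0+h_t$ with $h_t\in H_t$. Necessarily $t\ne s$. The differences between $\pi^0$ and its neighbors at $s$ span $H_s$. So some such neighbor $\pi^0+h_s$ has $G_1^{\pi^0}h_s\notin T_0$. Consider the square

$$\mathcal Q:=\{\pi^0+xh_s+yh_t:\ x,y\in[0,1]\}.$$

Let $W$ be the vectors supported on the $n+2$ state-action pairs used by $\mathcal Q$. For $\pi\in\mathcal Q$, the map $G_i^\pi$ is a bijection from $\operatorname{span}(h_s,h_t)$ onto $W\cap\ker B_i$, with inverse $\Lambda_\pi$. By the choice of $h_s$, the space $W_0:=W\cap T_0$ has dimension at most one.

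**Step 1: A base point.** Suppose first that $W_0$ is spanned by $w\ne0$. On the square,

$$\Lambda_\pi w=w_s(x)h_s+w_t(y)h_t,$$

where $w_s(x)=w_s(0)-x\,w(s)$ and $w_t(y)=w_t(0)-y\,w(t)$.

We have $w_t(0)\ne0$, since otherwise $w$ would be parallel to $G_1^{\pi^0}h_s$. Also, $w_s(0)$ and $w_s(1)$ are not both zero. If they were, then $w(s)=0$ and $w$ would be parallel to $G_1^{\pi^0}h_t$. The edge $(\pi^0,\pi^1)$ would then be shared and leave $\rho_2(s)$ unchanged, contradicting Lemma 2(i).

On $\mathcal Q$, the function $R_t$ depends only on $x$. The function $R_s$ is a nonconstant ratio of positive affine functions of $y$, so it is strictly monotone. We can therefore choose $\bar\pi\in\mathcal Q$ with $x\in\{0,1\}$ and $y\in(0,1)$ such that $R_s(\bar\pi)\ne R_t(\bar\pi)$. If $W_0\ne\{0\}$, we can also arrange that both coefficients of $\Lambda_{\bar\pi}w$ are nonzero.

Recenter the coordinates at $\bar\pi$, and negate $h_s$ if needed. Then $\bar\pi+xh_s+yh_t\in\mathcal Q$ for small $x\ge0$ and small $|y|$. From now on, $w_s,w_t$ denote the coefficients of $\Lambda_{\bar\pi}w$. By Fact 3, on the square,

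$$\tau_i(s)=\tau_i^{\bar\pi}(s)(1+p_iy),\qquad\tau_i(t)=\tau_i^{\bar\pi}(t)(1+q_ix)$$

for constants $p_i,q_i$ with $p_1\ne p_2$. Put $k_i:=\tau_i^{\bar\pi}(t)/\tau_i^{\bar\pi}(s)>0$. Then $k_1/k_2=R_t(\bar\pi)/R_s(\bar\pi)\ne1$.

**Step 2: Available advantages.** For costs $c_1,c_2$ that agree outside $\mathcal U\times\mathcal A$, let

$$\alpha_i:=\langle c_i,G_i^{\bar\pi}h_s\rangle,\qquad\beta_i:=\langle c_i,G_i^{\bar\pi}h_t\rangle.$$

The attainable quadruples form a linear subspace of $\mathbb R^4$. Any linear relation on it has the form $\langle c_1,G_1^{\bar\pi}h\rangle=\langle c_2,G_2^{\bar\pi}h'\rangle$, with $h,h'\in\operatorname{span}(h_s,h_t)$. Such a relation holds for all allowed costs exactly when $G_1^{\bar\pi}h=G_2^{\bar\pi}h'\in W_0$. Thus there is no restriction if $W_0=\{0\}$. Otherwise, the only restriction is

$$w_s\alpha_1+w_t\beta_1=w_s\alpha_2+w_t\beta_2.\tag{5}$$

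We claim that there is a nonempty open interval $I\not\ni0$ with the following property. For all $m_1,m_2\in I$, some allowed costs give $\alpha_i=-m_ik_i\beta_i$ and $\beta_1\beta_2<0$.

If $W_0=\{0\}$, take $I=(0,1)$. Otherwise, (5) becomes

$$\beta_1(w_t-m_1k_1w_s)=\beta_2(w_t-m_2k_2w_s).$$

Take $I$ to be the open interval between $w_t/(k_1w_s)$ and $w_t/(k_2w_s)$. For $m_1,m_2\in I$, the two factors in parentheses have opposite signs, which proves the claim. Negating both costs reverses the signs of $\beta_1$ and $\beta_2$.

**Step 3: Crossing the level curves.** For such costs, Fact 1 gives

$$J_i(\pi)-J_i(\bar\pi)=\rho_i^\pi(s)\,x\alpha_i+\rho_i^\pi(t)\,y\beta_i\qquad\text{at }\pi=\bar\pi+xh_s+yh_t.$$

This is a positive multiple of $\beta_i[\,y(1+q_ix)-m_ix(1+p_iy)\,]$. For small $x$, it therefore has the sign of

$$\beta_i\,(y-\varphi_i(x)),\qquad\varphi_i(x):=\frac{m_ix}{1+(q_i-m_ip_i)x}.\tag{6}$$

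Since $p_1\ne p_2$, some $m\in I$ satisfies $q_1-mp_1\ne q_2-mp_2$. With $m_1=m_2=m\neq 0$, the curves $\varphi_1,\varphi_2$ differ at all small $x>0$. Fix $x^\ast>0$ so small that (6) applies and both curves are in the interior of the square there. Number the models so that $\varphi_1(x^\ast)>\varphi_2(x^\ast)$.

Now keep $m_2=m$ and decrease $m_1$ slightly, preserving these properties. Choose costs from Step 2 with $\beta_1>0>\beta_2$, and set $\psi(M_i):=J_i(\bar\pi)$. Then $F(\bar\pi)=0$. By (6), $F<0$ at $(x^\ast,y)$ whenever $\varphi_2(x^\ast)<y<\varphi_1(x^\ast)$. Hence $\bar\pi$ is suboptimal.

**Step 4: Sharpness in all of $\Pi$.** Add the same large constant to both costs at every pair not used by $\mathcal Q$. This leaves the values on $\mathcal Q$ unchanged and makes $A_i^{\bar\pi}(u,a)>0$ at those pairs. Let $e_{u,a}$ denote a coordinate vector. Since $\bar\pi$ is deterministic at $s$, each feasible direction at $\bar\pi$ can be written as

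$$d=xh_s+yh_t+\sum_{(u,a)\text{ unused}}d(u,a)\,(e_{u,a}-\bar\pi_u),\qquad x\ge0,\quad d(u,a)\ge0.$$

By Fact 1,

$$\langle\nabla J_i(\bar\pi),d\rangle=\rho_i^{\bar\pi}(t)\,\beta_i(y-m_ix)+\sum_{(u,a)\text{ unused}}\rho_i^{\bar\pi}(u)A_i^{\bar\pi}(u,a)\,d(u,a).$$

The sum is nonnegative. If the first term is nonpositive for both $i$, then $m_2x\le y\le m_1x$. As $m_1<m_2$, this forces $x=y=0$, and then the sum is positive unless $d=0$.

So $\max_i\langle\nabla J_i(\bar\pi),d\rangle>0$ for every feasible $d\ne0$. The feasible unit directions form a compact set and each $J_i$ is smooth. Hence $F$ grows at least linearly near $\bar\pi$, and $\bar\pi$ is a trap. $\square$

### B.4 Putting Everything Together

Lemma 3 constrains $R_s$ only at policies where $s$ conflicts, and these may be few. The next lemma extends the constraint to all policies.

**Lemma 4.** *If no two-model instance has a trap, then $R_s$ is constant on $\Pi$ for every contested $s$.*

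*Proof.* We prove the following by induction on $\ell$: for every deterministic $\pi$ and every $s$ of depth at most $\ell$ at $\pi$, the value of $R_s$ at each neighbor of $\pi$ equals $R_s(\pi)$. Lemma 3 gives the case $\ell=0$.

Let $s$ have depth $\ell+1$ at $\pi$, and choose an arrow $s\to t$ with $t$ of depth $\ell$. Some edge $e=(\pi,\pi^s)$ at $s$ changes $\rho_1(t)$. Since $s$ does not conflict, $e$ is shared, so it also changes $\rho_2(t)$.

We first check that $t$ has depth at most $\ell$ at $\pi^s$. For $h\in H$, the vector $\Lambda_\pi G_1^{\pi^s}h-h$ lies in $H_s$. Therefore

$$G_1^{\pi^s}h-G_1^\pi h\in G_1^\pi H_s.$$

Vectors in $G_1^\pi H_s$ lie in $T_0$ and vanish on every state of depth less than $\ell$ at $\pi$. Thus a shortest path from $t$ to a conflicting state survives the change to $\pi^s$, and its endpoint still conflicts.

Now let $\pi^u$ be a neighbor of $\pi$ at $u$. We may assume $u\ne s$, because $R_s$ does not depend on $\pi_s$. Let $\pi^{su}$ make both changes, and put $e'=(\pi^u,\pi^{su})$. By the induction hypothesis at $\pi$ and at $\pi^s$, the function $R_t$ has one value $R$ at all four corners. Lemma 2(ii) gives $R_s=R$ at both ends of $e$. It remains to show that $R_s=R$ at one end of $e'$, and hence at both. There are three cases.

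1. *$e'$ is not shared.* Then $s$ conflicts at $\pi^u$, and the base case gives $R_s(\pi^u)=R_s(\pi)$.

2. *$e'$ is shared and changes $\rho_2(t)$.* Lemma 2(ii) gives $R_s=R_t=R$ on $e'$.

3. *$e'$ is shared and does not change $\rho_2(t)$.* The increments of $\rho_2$ along $e$ and $e'$ are nonzero, and only one changes $\rho_2(t)$, so they are linearly independent. Both lie in $T_0$. By (3), all four edge increments lie in one plane, so all four edges are shared. One of the two edges at $u$ changes $\rho_2(t)$, since $e$ does and $e'$ does not. On that edge, Lemma 2(ii) gives $R_u=R$. At its end on $e$ we have $R_s=R=R_u$, so Lemma 2(i) gives $R_s=R$ at its other end.

This completes the induction. By Lemma 1(iii), a contested $s$ has finite depth at every policy. Hence $R_s$ equals one constant $R$ on all deterministic policies. The function $\tau_1^\pi(s)-R\,\tau_2^\pi(s)$ is affine in each $\pi_u$ and vanishes at these policies, so it vanishes on $\Pi$. $\square$

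We now return to an arbitrary family $\Theta$.

**Lemma 5.** *Under (c), for every contested $s$, the functions $\pi\mapsto\tau_\theta^\pi(s)$, $\theta\in\Theta$, are proportional to one another.*

*Proof.* Let $(\theta,c)$ and $(\theta',c')$ have different advantages at $s$ under some policy. By Lemma 4, $\tau_\theta(s)\propto\tau_{\theta'}(s)$. For any $\theta''\in\Theta$, the advantages of $(\theta'',c)$ at $s$ differ from those of at least one of these two models. So $s$ is contested for $\{\theta,\theta''\}$ or for $\{\theta',\theta''\}$, and Lemma 4 applies to that pair. $\square$

Replacing $\rho$ by $\tau$ leaves cross-ratios unchanged. Thus Lemma 5 implies alignment, which proves (c)$\Rightarrow$(a) and completes Theorem 1. $\square$

## C Proofs of Proposition 1 and Theorem 2

**Proposition 1.** By compactness, all $J_M$ are $L$-smooth on $\Pi$ with gradient norms at most $b$, for some $L,b>0$. Choose $0<r\le\sigma/L$ such that the growth inequality of Definition 2 holds within distance $r$ of $\bar\pi$. Let $d:=\|\pi-\bar\pi\|_2\le r$, and let $M$ be a maximizer at $\pi$. Then

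$$\langle\nabla J_M(\pi),\pi-\bar\pi\rangle\ge F(\pi)-F(\bar\pi)-Ld^2/2\ge\sigma d/2.$$

Projection is nonexpansive, so the next distance $d_+$ satisfies $d_+^2\le d^2-\eta\sigma d+\eta^2b^2$. Take $\eta\le\min\{\sigma r/(2b^2),\ r/(2b)\}$. If $d\ge r/2$, then $d_+\le d$. Otherwise, $d_+\le d+\eta b\le r$. $\square$

**Theorem 2(i).** Fix a deterministic policy $\pi^0$. Gaussian elimination gives $T_0$ and $G^{\pi^0}$. A graph search then gives $\mathcal S_{\rm c}$, by Lemma 1(iii). If this set is empty, alignment holds. Otherwise, define

$$E_\theta f:=\big(f(s,a)/\rho_\theta^{\pi^0}(s)\big)_{s\in\mathcal S_{\rm c},\,a\in\mathcal A},\qquad X_\theta:=\{E_\theta f:\ B_\theta f\in\mathbb R\mu_\theta\}.$$

Alignment says that, for each $\pi$, the vectors $E_\theta\rho_\theta^\pi$ are parallel as $\theta$ varies. We show that this holds exactly when all the subspaces $X_\theta$ coincide, which Gaussian elimination can check.

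By (3), the occupancy measures span $\{f:B_\theta f\in\mathbb R\mu_\theta\}$. So alignment makes the subspaces equal.

Conversely, suppose $x=E_\theta f\in X_\theta$, with $B_\theta f\in\mathbb R\mu_\theta$, satisfies $x(s,a)=\pi(a|s)x(s)$ on $\mathcal S_{\rm c}$. Then $\Lambda_\pi f$ vanishes on $\mathcal S_{\rm c}$, and so does $G_\theta^\pi\Lambda_\pi f$ by Lemma 1(ii). The difference $f-G_\theta^\pi\Lambda_\pi f$ is a multiple of $\rho_\theta^\pi$. Hence $x$ is a multiple of $E_\theta\rho_\theta^\pi$. Thus $X_\theta$ and $\pi$ determine the line through $E_\theta\rho_\theta^\pi$, and equal subspaces imply alignment. $\square$

**Theorem 2(ii).** Compute an optimal deterministic policy $\pi^\circ$ for one model $M_0\in\mathcal M$. Given $\pi$, let $\tilde\pi$ equal $\pi$ on $\mathcal S_{\rm c}$ and $\pi^\circ$ on $\mathcal S_{\rm n}$.

For $s\in\mathcal S_{\rm n}$ and $h\in H_s$, the vector $G^{\pi^\circ}h$ lies in $T_0$ and vanishes on $\mathcal S_{\rm c}$. It therefore equals $G_\theta^{\tilde\pi}h$ for every $\theta$, and all costs in the instance have the same inner product with it. By Fact 1, for every $M=(\theta,c)\in\mathcal M$,

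$$J_M(\pi)-J_M(\tilde\pi)=\sum_{s\in\mathcal S_{\rm n}}\rho_\theta^\pi(s)\,\langle A_{M_0}^{\pi^\circ},\pi_s-\pi^\circ_s\rangle\ge0.$$

So we may fix the policy to $\pi^\circ$ on $\mathcal S_{\rm n}$. If $\mathcal S_{\rm c}=\emptyset$, we are done.

Otherwise, we homogenize as in Charnes & Cooper (1962). For a threshold $j$, take as variables a probability vector $x$ on $\mathcal S_{\rm c}\times\mathcal A$, vectors $f_M$, and scalars $z_M$. For every $M=(\theta,c)\in\mathcal M$, impose

$$B_\theta f_M=z_M\mu_\theta,\qquad E_\theta f_M=x,\qquad\Lambda_{\pi^\circ}f_M=0\text{ on }\mathcal S_{\rm n},\qquad\langle c,f_M\rangle\le(j+\psi(M))\,z_M.\tag{7}$$

Suppose $\pi$ agrees with $\pi^\circ$ on $\mathcal S_{\rm n}$ and $F(\pi)\le j$. By alignment, (7) is solved by $z_M=1/\|E_\theta\rho_\theta^\pi\|_1$ and $f_M=z_M\rho_\theta^\pi$.

Conversely, take a solution of (7). Let $\pi(a|s)=x(s,a)/x(s)$ on $\mathcal S_{\rm c}$, chosen arbitrarily if $x(s)=0$, and let $\pi=\pi^\circ$ elsewhere. Then $\Lambda_\pi f_M=0$, so $f_M=z_M\rho_\theta^\pi$. Since $x$ is a probability vector, $z_M>0$. The last constraint now gives $F(\pi)\le j$.

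Thus (7) is feasible exactly when $F^\star\le j$. Bisection on $j$ finishes the proof, starting from the bound $|F|\le\max_M\big(\|c\|_\infty/(1-\gamma)+|\psi(M)|\big)$. $\square$

## D Proofs for Section 4

**Lemma 6.** *If $|\Gamma|\ge n$ and $(\Theta_\Gamma,\mathcal U)$ is aligned, then $\tau_\gamma^\pi(s)$ is independent of $\pi$ for every contested $s$ and every $\gamma\in[0,1)$.*

*Proof.* Fix $\pi,\pi'$. By Theorem 1 and Lemma 5, some $\lambda$ satisfies $\tau_\gamma^\pi(s)=\lambda\tau_\gamma^{\pi'}(s)$ for all $\gamma\in\Gamma$. Both sides have degree at most $n-1$ in $\gamma$, so they agree identically. Their constant terms give $\lambda=1$. $\square$

**Theorem 3(i).** Suppose the family is aligned. All states are contested. The state occupancies are proportional to $\tau_\gamma^\pi(\cdot)$ and sum to $(1-\gamma)^{-1}$. By Lemma 6, they are independent of $\pi$ for every $\gamma$. So is their derivative at $\gamma=0$, which is $P_\pi^\top\mu$. Since $\mu$ has full support, changing one action at a time shows that no state is controlled. This is a contradiction, so Theorem 1 gives a trap. $\square$

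**Theorem 3(ii).** Let $\Gamma=\{\gamma,\gamma'\}$ with $\gamma>\gamma'$. By Lemma 5, any $\mu$ that admits no two-model trap satisfies

$$\tau_\gamma^\pi(s)\,\tau_{\gamma'}^{\pi'}(s)=\tau_\gamma^{\pi'}(s)\,\tau_{\gamma'}^\pi(s)\qquad\forall s,\pi,\pi'.\tag{8}$$

These are homogeneous polynomial equations in $\mu$. If they hold on a subset of the simplex of positive measure, they hold for all $\mu\in\mathbb R^{\mathcal S}$. Suppose this is so.

Let $Z_\gamma^\pi(u,s):=\mathbb E_u^\pi[\gamma^{T_s}]$, where $T_s$ is the hitting time of $s$, with $Z_\gamma^\pi(s,s)=1$. The Markov property gives

$$(I-\gamma P_\pi)^{-1}=Z_\gamma^\pi\operatorname{diag}(\nu_\gamma^\pi),\tag{9}$$

where $\nu_\gamma^\pi>0$ is the diagonal of the left side. Fix $u\ne s$ and substitute $\mu=\delta_s+z\delta_u$ in (8). After cancelling the values at $z=0$ and omitting the arguments $(u,s)$, we get

$$(1+zZ_\gamma^\pi)(1+zZ_{\gamma'}^{\pi'})=(1+zZ_\gamma^{\pi'})(1+zZ_{\gamma'}^\pi)\qquad\forall z.$$

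So either $Z_\gamma^\pi=Z_\gamma^{\pi'}$, or both $Z_\gamma^\pi=Z_{\gamma'}^\pi$ and $Z_\gamma^{\pi'}=Z_{\gamma'}^{\pi'}$. In the second case all four numbers are zero, because $T_s\ge1$ and $\gamma>\gamma'$.

Hence the matrix $Z_\gamma^\pi$ is independent of $\pi$, and it is invertible by (9). Taking row sums in (9) gives $Z_\gamma^\pi\nu_\gamma^\pi=\mathbf 1/(1-\gamma)$, so $\nu_\gamma^\pi$ is also independent of $\pi$. Since $\gamma>0$, (9) now shows the same for $P_\pi$. This contradicts the existence of a controlled state. $\square$

**Theorem 4.** As $\Gamma$ has at least two elements, $f\in T_0$ exactly when $f\in H$ and $\sum_{s,a}f(s,a)P(\cdot|s,a)=0$. On $H$, the map $\Lambda_\pi$ is the identity. So $G^\pi h\in T_0$ if and only if $h\in T_0$. Moreover, $H_s\subseteq T_0$ exactly when $s$ is not controlled. Lemma 1(i) therefore identifies the contested states.

If the stated occupancy ratios are policy-independent, so are the cross-ratios. The converse follows from Lemma 6.

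If alignment fails, Theorem 1 gives a trap with a common cost, discounts $\gamma\ne\gamma'$, and penalties $\psi_1,\psi_2$. Add to the cost the constant $K$ that satisfies

$$\frac K{1-\gamma}+\psi_1=\frac K{1-\gamma'}+\psi_2.$$

The new unpenalized objective differs from the old objective by a constant, so it has the same trap. $\square$

**Fact 4** (Rectangular policy evaluation; Iyengar, 2005)**.** *For any $c$ and $\pi$, the equation*

$$V(s)=\sum_a\pi(a|s)\Big(c(s,a)+\gamma\max_{p\in\mathcal P_{s,a}}\langle p,V\rangle\Big)$$

*has a unique solution. Every kernel attaining all these maxima also maximizes $J_{c,P}(\pi)$ over $\mathcal P$.*

**Theorem 5.** Fix $c$ and $\pi$, and let $V$ be as in Fact 4. Generic vectors are dense, and each $\mathcal P_{s,a}$ has finitely many vertices. So $P^\Phi$ attains all the maxima for every generic $\Phi$ sufficiently close to $V$. Hence $F_{\mathcal C}$ equals the objective of an instance over $(\Theta_{\mathcal P},\mathcal S)$. Under alignment, it is dominant by Theorem 1 and Fact 2.

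Without alignment, Theorem 1 gives a trap with kernels $P^{\Phi_1},P^{\Phi_2}$ and costs $c_1,c_2$. Absorb the penalties into these costs. We then apply potential shaping (Ng et al., 1999):

$$c_i'(s,a):=c_i(s,a)+K\Big(\Phi_i(s)-\gamma\langle P^{\Phi_i}(\cdot|s,a),\Phi_i\rangle-(1-\gamma)\langle\mu,\Phi_i\rangle\Big).$$

Under $P^{\Phi_i}$, this replaces the value function $V_i^\pi$ by $V_i^\pi+K(\Phi_i-\langle\mu,\Phi_i\rangle\mathbf 1)$ and leaves the total cost unchanged.

The functions $V_i^\pi$ are uniformly bounded, and $\Phi_i$ has a unique maximizing vertex in each $\mathcal P_{s,a}$. For large $K$, the same vertex maximizes the new value function, for every $\pi$. By Fact 4, $P^{\Phi_i}$ is then a worst-case kernel for $c_i'$ at every policy. Thus $F_{\{c_1',c_2'\}}$ equals the original objective and has a trap.

For the last claim, suppose $\mathcal P$ is not a singleton, and let $\pi^0$ be a deterministic policy using only actions without uncertainty. Choose $\Phi$ such that both $\Phi$ and $-\Phi$ are generic. Then $P:=P^\Phi$ and $P':=P^{-\Phi}$ differ at some pair $(s,a)$.

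The two kernels have the same occupancies under $\pi^0$. Alignment would therefore make all their cross-ratios equal to one. Since the total masses agree, the two kernels would then have the same occupancy measure under every policy. Apply this to the policy $\pi$ that differs from $\pi^0$ only by playing $a$ at $s$. Subtracting the two flow equations gives

$$\gamma\,\rho^\pi(s,a)\,\big(P(\cdot|s,a)-P'(\cdot|s,a)\big)=0.$$

This is impossible, because $\gamma>0$ and $\rho^\pi(s,a)\ge\mu(s)>0$. $\square$
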